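\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\indy}{\perp\!\!\!\perp}
\newcommand{\sn}{\mathrm{sn}}
\newcommand{\spc}{\mathrm{sp}}
\newcommand{\VE}{\mathrm{VE}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Span}{span}

\title{\bf A short proof that post-infection vaccine efficacy is identified
under misclassification without monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A vaccine can protect by preventing infection or by making infection less
dangerous. The second kind of protection is measured among participants who
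would be infected in both of the arms being compared, a group that no trial
observes. Trangucci, Chen and Zelner showed that a multi-site trial with a
suitable baseline covariate nevertheless identifies this effect, with no
monotonicity assumption and with unknown error rates in both outcomes. Their
proof rests on Kruskal's uniqueness theorem for three-way arrays. We give a
self-contained proof by counting dimensions. Each arm supplies an observable
matrix that depends on one scalar. Its rank falls at exactly two values, the
true- and false-positive rates of the infection test, and intersecting the
resulting row spaces across arms recovers the stratum proportions together with
their labels. For a trial with $N_z$ arms, the argument also lowers the Kruskal
rank required of the covariate from $2^{N_z}-1$ to $2^{N_z-1}+1$.
\end{abstract}

\noindent{\it Keywords:} principal stratification, multi-center trials, latent
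classes, matrix pencils

\section{Introduction}

Vaccine trials record both who becomes infected and what follows infection,
such as severe illness or death. Because vaccination changes who is infected,
comparing the infected participants of two arms does not give a causal effect.
The principal stratification of \citet{frangakis} resolves this by restricting
the comparison to people who would be infected in either arm. \citet{gilbert}
applied this idea to viral load, and \citet{hudgens} to binary outcomes.

Randomization alone does not identify the resulting estimand, and imperfect
diagnostic tests add further unknowns. \citet[Theorem 2.7]{tcz}, henceforth
TCZ, proved that it is identified when the mix of principal strata varies enough
between study sites and a baseline covariate varies enough between strata. They
arrange the observed probabilities in a three-way array. Two inductions on the
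number of arms give the rank and the Kruskal rank of one of its factors. The
theorem of \citet{kruskal} then determines the factors up to scaling and
permutation, a further argument fixes the scaling, and a third induction rules
out the permutations.

We know of no other proof of their theorem, although the tensor literature
offers ways to shorten this one. Kruskal's theorem has newer proofs
\citep{rhodes,lovitz,blomenhofer}, and the case needed here, in which one factor
has full column rank, can be treated separately \citep{jiangsid,domanov}. Along
any of these routes one must still verify a rank condition on the factor that
describes the test in all arms jointly, prove a general uniqueness theorem, and
undo an unknown permutation of the strata.

We give a proof with none of these three stages. It examines one arm at a time.
Within an arm the probability of a positive test takes only two values, each on
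half of the strata. Subtracting either value deletes half of the terms of a
matrix, and the deletion is visible in the rank. Beyond this observation we use
only basic facts about linear independence.

Our argument builds on several earlier ideas. Comparing two decompositions
through low-rank combinations of slices goes back to \citet{kruskal}, and is
central in \citet{blomenhofer}, who also recover single vectors by intersecting
spans. Reading latent probabilities off as eigenvalues is Jennrich's method
\citep{harshman}, used for misclassification by \citet{hu} and \citet{kuroki}.
Closest to our proof is the remark of \citet[after Proposition 1.2]{evert} that
components can be found by intersecting the eigenspaces of several matrix
pencils. These eigenvalue methods need an invertible combination of slices,
which the hypotheses of TCZ do not supply; ranks and row spaces require no
inverse. Our last step, which solves for the outcome risks once the stratum
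proportions are known, is that of TCZ and follows \citet{jiangding}. See
\citet{wu} for another use of rank conditions across trials.

\section{Post-infection efficacy in multi-site trials}\label{sec:model}

We work in the model of TCZ and keep their numbering of its assumptions. The
participant index is suppressed throughout.

\subsection{Notation and assumptions}

For each participant we observe $(\tilde S,\tilde Y,Z,R,A,X)$. The binary
variables $\tilde S$ and $\tilde Y$ are an infection test and a report of the
post-infection outcome, and $Z\in\{z_1,\dots,z_{N_z}\}$ is the assigned arm. The
study site $R$ and the baseline covariates $A$ and $X$ take $N_r$, $N_a$ and
$N_x$ values. The true infection status $S$ and outcome $Y$ are latent and
binary, with potential values $S(z_j)$ and $Y(z_j)$. We set $Y(z_j)=0$ when
$S(z_j)=0$. (TCZ write $\star$ for this value, and their likelihood gives it the
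same reporting error as $0$.) The principal stratum is
\[
  S^{P_0}=(S(z_1),\dots,S(z_{N_z}))\in\mathcal S=\{0,1\}^{N_z}.
\]

\begin{assumption}[SUTVA]\label{as:sutva}
If $Z=z_j$, then $S=S(z_j)$ and $Y=Y(z_j)$.
\end{assumption}

\begin{assumption}[Random assignment]\label{as:random}
Every value of $(Z,R,X)$ has positive probability, and
$Z\indy (S^{P_0},Y(z_1),\dots,Y(z_{N_z}),A)\mid R,X$.
\end{assumption}

TCZ leave the baseline variables out of their statement of randomization. We
have written it in the form that their likelihood and proof use.

\begin{assumption}[Non-differential errors]\label{as:errors}
\[
  \tilde S\indy (Z,S^{P_0},R,A,Y,X)\mid S,\qquad
  \tilde Y\indy (Z,S^{P_0},R,A,S,X)\mid Y.
\]
\end{assumption}

Write $\sn_S=P(\tilde S=1\mid S=1)$ and $\spc_S=P(\tilde S=0\mid S=0)$, and
define $\sn_Y$ and $\spc_Y$ in the same way. Put
\[
  p_0=1-\spc_S,\qquad p_1=\sn_S,\qquad r_Y=\sn_Y+\spc_Y-1,
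\]
so that $p_s$ is the probability of a positive test when $S=s$.

\subsection{Principal effects}

\begin{definition}[Efficacy against the post-infection outcome]
For a stratum $u$ with $u_j=u_l=1$, let
\[
  \VE^u_{I,jl}=1-\frac{\E[Y(z_j)\mid S^{P_0}=u]}{\E[Y(z_l)\mid S^{P_0}=u]}.
\]
Let $\VE^u_{I,jl}(k)$ be the same expression with both expectations also
conditioned on $A=k$.
\end{definition}

Here and below, statements about conditional probabilities and ratios apply
where these are defined, that is, for conditioning events of positive
probability and nonzero denominators.

\subsection{Study-site and covariate information}

\begin{assumption}[Study site relevance]\label{as:site}
$R$ and $S^{P_0}$ are dependent given $X$.
\end{assumption}

\begin{assumption}[Covariate homogeneity]\label{as:cov}
$A\indy (R,Z)\mid S^{P_0},X$.
\end{assumption}

\begin{assumption}[Causal homogeneity]\label{as:causal}
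$(Y(z_1),\dots,Y(z_{N_z}))\indy R\mid S^{P_0},A,X$.
\end{assumption}

Assumption~\ref{as:site} follows from the rank condition imposed below and has
no separate role. Apart from the error rates, the unknowns are
\begin{align*}
  \theta^{r,x}_u&=P(S^{P_0}=u\mid R=r,X=x),\\
  a^{u,x}_k&=P(A=k\mid S^{P_0}=u,X=x),\\
  \beta^{u,x}_{j,k}&=P(Y(z_j)=1\mid S^{P_0}=u,A=k,X=x).
\end{align*}
By our convention, $\beta^{u,x}_{j,k}=0$ when $u_j=0$.

Let $P_{jrx}$ denote probability given $Z=z_j$, $R=r$ and $X=x$. By
Assumptions~\ref{as:random} and~\ref{as:cov}, the event $\{S^{P_0}=u,A=k\}$ has
$P_{jrx}$-probability $a^{u,x}_k\theta^{r,x}_u$. Given this event as well,
$S=u_j$, and $Y=1$ with probability $\beta^{u,x}_{j,k}$, by
Assumptions~\ref{as:sutva}, \ref{as:random} and~\ref{as:causal}. Applying
Assumption~\ref{as:errors} and summing over $u\in\mathcal S$ gives
\begin{align}
  P_{jrx}(A=k)&=\sum_u a^{u,x}_k\,\theta^{r,x}_u,\label{eq:A}\\
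  P_{jrx}(\tilde S=1,A=k)&=\sum_u p_{u_j}\,a^{u,x}_k\,\theta^{r,x}_u,
    \label{eq:S}\\
  P_{jrx}(\tilde Y=1,A=k)&=\sum_u
    \bigl(1-\spc_Y+r_Y\beta^{u,x}_{j,k}\bigr)\,a^{u,x}_k\,\theta^{r,x}_u,
    \label{eq:Y}
\end{align}
where a term with $a^{u,x}_k=0$ is zero. The left sides are observable.

\subsubsection{Identifiability of the model}

Let $P^x(A\mid S^{P_0})$ be the $N_a\times 2^{N_z}$ matrix with entries
$a^{u,x}_k$, and let $P^x(S^{P_0}\mid R)$ be the $2^{N_z}\times N_r$ matrix with
entries $\theta^{r,x}_u$.

\begin{definition}[Kruskal rank]
A matrix with at least $\kappa$ columns has Kruskal rank at least $\kappa$ if
any $\kappa$ of its columns are linearly independent.
\end{definition}

\begin{theorem}\label{thm:main}
Consider a trial with $N_z\ge2$ arms that satisfies
Assumptions~\ref{as:sutva}--\ref{as:causal}. Suppose that $\sn_S+\spc_S-1$ is
nonzero and of known sign, and that for every $x$ the matrix
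$P^x(A\mid S^{P_0})$ has Kruskal rank at least $2^{N_z-1}+1$ and the matrix
$P^x(S^{P_0}\mid R)$ has rank $2^{N_z}$.
\begin{enumerate}
\item[(a)] The probabilities $\theta^{r,x}_u$ and $a^{u,x}_k$, the rates
$\sn_S$, $\spc_S$ and $\spc_Y$, and the products $r_Y\beta^{u,x}_{j,k}$ are
identifiable.
\item[(b)] If $r_Y\neq0$, then $\VE^u_{I,jl}$ and $\VE^u_{I,jl}(k)$ are
identifiable. If in addition $\sn_Y$ is known, then so are $r_Y$ and the risks
$\beta^{u,x}_{j,k}$.
\end{enumerate}
\end{theorem}

This contains Theorem 2.7 of TCZ. They require Kruskal rank $2^{N_z}-1$, which
is at least $2^{N_z-1}+1$ for $N_z\ge2$. They also confine $\sn_S$ and $\spc_S$
together to one of $[0,1/2)$ and $(1/2,1]$, and the choice of interval fixes the
sign of $\sn_S+\spc_S-1$. The condition $r_Y\ne0$ is implicit in their proof,
which divides by $r_Y$. It cannot be dropped, since $r_Y=0$ allows $\tilde Y$ to
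be pure noise.

The proof is in Appendix~\ref{app:main}, and its idea can be seen with two arms.
Fix $x$, let $a_u$ be column $u$ of $P^x(A\mid S^{P_0})$, and let $\theta_u$ be
row $u$ of $P^x(S^{P_0}\mid R)$. For real $t$, let $L_j(t)$ be the observable
$N_a\times N_r$ matrix whose $(k,r)$ entry is
$P_{jrx}(\tilde S=1,A=k)-t\,P_{jrx}(A=k)$. By \eqref{eq:A} and \eqref{eq:S},
\begin{equation}\label{eq:L}
  L_j(t)=\sum_u (p_{u_j}-t)\,a_u\theta_u .
\end{equation}
With two arms this matrix has rank at least three, except at $t=p_0$ and
$t=p_1$, where two of its four terms vanish. This reveals the error rates. The
rows of $L_1(p_0)$ then span the plane generated by $\theta_{(1,0)}$ and
$\theta_{(1,1)}$, while those of $L_2(p_0)$ span the plane generated by
$\theta_{(0,1)}$ and $\theta_{(1,1)}$. The two planes meet in the line through
$\theta_{(1,1)}$, the always-infected stratum. The other three lines are found
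in the same way, and the scale on each is fixed because proportions sum to one.

The corollary of TCZ on a mismeasured covariate also holds under the weaker
hypotheses.

\begin{corollary}\label{cor:noisy}
Suppose that a categorical variable $\tilde A$ is observed instead of $A$, and
that $\tilde A\indy(\tilde S,\tilde Y,Y(z_j),R,Z,S^{P_0})\mid A,X$ for each $j$.
Then Theorem~\ref{thm:main} holds with $\tilde A$ replacing $A$ in the Kruskal
rank condition and in the conclusions.
\end{corollary}

The statement of TCZ could also be read as leaving open which half-interval
contains $\sn_S$ and $\spc_S$. Under that reading it is true with exactly one
exception.

\begin{corollary}\label{cor:sign}
In Theorem~\ref{thm:main}, let $r_Y\ne0$, and let $\sn_S+\spc_S-1$ be known only
to be nonzero. If the risks $\beta^{u,x}_{j,k}$ with $u_j=1$ are not all equal,
as $u,x,j,k$ vary, then every conclusion still holds. If they are all equal,
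then $(\sn_S,\spc_S)$ cannot be distinguished from $(1-\spc_S,1-\sn_S)$.
\end{corollary}

\section{Design of vaccine efficacy studies}

Theorem~\ref{thm:main} calls for at least $2^{N_z}$ sites and a covariate with
at least $2^{N_z-1}+1$ levels. For a two-arm trial this means four sites and
three levels, as in TCZ. For a three-arm trial the number of levels falls from
seven to five, and for a four-arm trial from fifteen to nine.

The Kruskal rank condition can be met with exactly this many levels. For
example, let $A-1$ be binomial in stratum $u$, with $2^{N_z-1}$ trials and
success probability $\pi_u\in(0,1)$, where the $\pi_u$ are distinct. After rows
and columns are rescaled, any $2^{N_z-1}+1$ columns of $P^x(A\mid S^{P_0})$ form
a Vandermonde matrix in the distinct odds $\pi_u/(1-\pi_u)$, so they are
independent.

\section{Discussion}

A general theorem on three-way arrays treats the principal strata as anonymous
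latent classes, whose names must be restored afterwards. In a trial, however,
each arm divides the strata into an infected half and an uninfected half, and a
stratum is defined by the halves to which it belongs. Recovering the halves
first therefore recovers the strata and their names together. It also explains
the weaker rank condition: the covariate need only distinguish a sum over half
of the strata from a sum over all of them.

\subsection{Limitations and extensions}

TCZ suggest allowing the accuracy of the infection test to depend on $Z$ and
$X$. Our proof of Theorem~\ref{thm:main} covers this case, because it finds
$p_0$ and $p_1$ separately for each $j$ and $x$ and never compares them across
arms or covariate levels. It suffices that each difference $p_1-p_0$ be nonzero
and of known sign. Error rates that depend on the site are not covered, since
they destroy the form of \eqref{eq:L}. We do not claim that $2^{N_z-1}+1$ is the
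smallest sufficient Kruskal rank. Finally, the argument concerns population
probabilities. Sample versions of $L_j(t)$ will generally not lose rank exactly,
so estimation still calls for a method such as the Bayesian one of TCZ.

\appendix

\section{Main results}\label{app:main}

\begin{definition}[Identifiability]
An alternative is any joint law of the latent and observed variables that
satisfies Assumptions~\ref{as:sutva}--\ref{as:causal}, agrees with whatever is
declared known, and gives the observed variables their true distribution. A
quantity is identifiable if it takes its true value under every alternative.
\end{definition}

Primes mark the parameters of an alternative. We do not require an alternative
to satisfy either rank condition.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x$ and put $m=2^{N_z-1}$, so that there are $2m$ strata. The matrix
$L_j(t)$ is observable, so \eqref{eq:L} gives
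\begin{equation}\label{eq:two}
  L_j(t)=\sum_v (p_{v_j}-t)\,a_v\theta_v=\sum_v (p'_{v_j}-t)\,a'_v\theta'_v .
\end{equation}
The rows $\theta_v$ are linearly independent, and right multiplication by a
matrix with independent rows preserves rank. Hence $L_j(t)$ has the same rank as
the matrix with columns $(p_{v_j}-t)a_v$. Since $p_0\ne p_1$ and any $m+1$ of
the $a_v$ are independent,
\begin{equation}\label{eq:rank}
  \rank L_j(t)=m\ \text{ if } t\in\{p_0,p_1\},\qquad
  \rank L_j(t)>m\ \text{ otherwise}.
\end{equation}

\emph{Step 1: the error rates of the test.}
At $t=p'_0$ or $t=p'_1$, the primed sum in \eqref{eq:two} has at most $m$
nonzero terms, so its rank is at most $m$. By \eqref{eq:rank}, both $p'_0$ and
$p'_1$ lie in $\{p_0,p_1\}$. The difference $p'_1-p'_0$ has the same sign as
$p_1-p_0=\sn_S+\spc_S-1$, so $p'_0=p_0$ and $p'_1=p_1$.

\emph{Step 2: the stratum proportions.}
Fix a stratum $u$ and an arm $j$, and take $t=p_{1-u_j}$. In each sum in
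\eqref{eq:two}, only the $m$ terms with $v_j=u_j$ remain. The row space of
$L_j(t)$ therefore lies in each of
\[
  \Span\{\theta_v:v_j=u_j\}\qquad\text{and}\qquad\Span\{\theta'_v:v_j=u_j\}.
\]
It has dimension $m$ by \eqref{eq:rank}, so it equals both. Thus $\theta'_u$ is
a linear combination of the $\theta_v$ with $v_j=u_j$. This holds for every $j$,
and an expansion in the $\theta_v$ is unique, so only $v=u$ can occur in it:
$\theta'_u=c_u\theta_u$ for a scalar $c_u$. Proportions sum to one at each site,
so $\sum_u c_u\theta_u=(1,\dots,1)=\sum_u\theta_u$, and every $c_u$ is $1$.

\emph{Step 3: the remaining parameters.}
Regard \eqref{eq:A} and \eqref{eq:Y} as identities between vectors indexed by
$r$, and compare coefficients of the independent vectors $\theta_u=\theta'_u$.
Equation \eqref{eq:A} gives $a'_u=a_u$, and then \eqref{eq:Y} gives
\begin{equation}\label{eq:coef}
  1-\spc'_Y+r'_Y\beta^{\prime\,u,x}_{j,k}=1-\spc_Y+r_Y\beta^{u,x}_{j,k}
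  \qquad\text{whenever } a^{u,x}_k>0 .
\end{equation}
Take $u=(0,\dots,0)$ and any $k$ with $a^{u,x}_k>0$. Both risks vanish, so
$\spc'_Y=\spc_Y$. Hence \eqref{eq:coef} identifies every product
$r_Y\beta^{u,x}_{j,k}$. As $x$ was arbitrary, this proves (a).

For (b), the weights
\[
  w^{u,x}_k=P(S^{P_0}=u,A=k,X=x)=a^{u,x}_k\sum_r\theta^{r,x}_u\,P(R=r,X=x)
\]
are identifiable by (a), and
\[
  \VE^u_{I,jl}=1-\frac{\sum_{k,x}w^{u,x}_k\,r_Y\beta^{u,x}_{j,k}}
                      {\sum_{k,x}w^{u,x}_k\,r_Y\beta^{u,x}_{l,k}} .
\]
Every alternative gives the same numerator and the same nonzero denominator, and
so the same efficacy. Summing over $x$ alone gives $\VE^u_{I,jl}(k)$. If $\sn_Y$
is known, then $\spc_Y$ determines $r_Y$, and division by $r_Y$ gives
$\beta^{u,x}_{j,k}$.
\end{proof}

\section{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:noisy}]
Multiply \eqref{eq:A}--\eqref{eq:Y} by $P(\tilde A=\ell\mid A=k,X=x)$ and sum
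over $k$. By the assumed independence, this replaces $A=k$ by $\tilde A=\ell$ on
the left. On the right it replaces $a^{u,x}_k$ by
$P(\tilde A=\ell\mid S^{P_0}=u,X=x)$, and $a^{u,x}_k\beta^{u,x}_{j,k}$ by
$P(\tilde A=\ell,Y(z_j)=1\mid S^{P_0}=u,X=x)$. So \eqref{eq:A}--\eqref{eq:Y}
hold for $\tilde A$. The proof of Theorem~\ref{thm:main} uses
Assumptions~\ref{as:sutva}--\ref{as:causal} only through these equations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sign}]
Theorem~\ref{thm:main} covers alternatives with the true sign. Suppose that an
alternative has the opposite sign, and write
$\bar u=(1-u_1,\dots,1-u_{N_z})$. The relabeled quantities $\theta'_{\bar u}$,
$a'_{\bar u}$ and $p'_{1-s}$ satisfy \eqref{eq:A} and \eqref{eq:S} in place of
$\theta_u$, $a_u$ and $p_s$, and they have the true sign. Steps 1 and 2 and the
comparison of coefficients in Step 3 apply to them, and give \eqref{eq:coef}
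with $\beta^{\prime\,\bar u,x}_{j,k}$ on the left. When $u_j=1$ this risk is
zero, so $\beta^{u,x}_{j,k}=(\spc_Y-\spc'_Y)/r_Y$. Such an alternative can
therefore exist only if the risks with $u_j=1$ are all equal.

Conversely, suppose that they all equal $b$. Keep the observed variables, and
define new latent variables by $S'(z_j)=Y'(z_j)=1-S(z_j)$. Given
$(Z,S^{P_0},R,A,X)$, the probabilities of $\tilde S=1$ and of $\tilde Y=1$ are
$p_S$ and $1-\spc_Y+r_Y\,b\,S$. Both depend only on $S'=Y'=1-S$, so
Assumption~\ref{as:errors} holds for the new variables. The other assumptions
and the rank conditions persist, because the strata have only been relabeled and
each $Y'(z_j)$ is a function of the stratum. This alternative has
$(\sn'_S,\spc'_S)=(1-\spc_S,1-\sn_S)$.
\end{proof}

\end{document}
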